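# An Elementary Proof That Graph Learning Is Suboptimal in Causal Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the conflict between minimizing regret and identifying the parents of the reward in causal bandits. Shahverdikondori, Etesami and Kiyavash exhibited a class of instances on which uniform sampling finds the parents with exponentially small error, while error $\exp(-T^\alpha)$ in $T$ rounds forces regret $\Omega(T^\alpha)$. Their proof relies on concentration and information-theoretic inequalities. We prove the same theorem with two instances, no edges among the non-reward variables, and one biased coin per round. The only tool is Jensen's inequality. The argument determines the smallest error attainable for a given regret on our class, up to a constant factor. It also extends to models with strictly positive probabilities when the reward has at least two parents.

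## 1 INTRODUCTION

In a multi-armed bandit problem, an agent chooses actions one at a time and learns their value from the rewards they produce [LS20]. Causal bandits [LLR16] link the actions through a causal graph. An action fixes the values of some variables, and the reward is a further node of the graph. When all variables are observed, an action affects the reward only through the reward's parents. An agent that does not know the graph may therefore be tempted to find those parents first.

Shahverdikondori, Etesami and Kiyavash [SEK26] showed that this can be expensive. The result that gives their paper its title, the Identification-Regret Trade-Off (their Theorem 3.2), provides a class of instances on which the parents can be identified very reliably, but only at the cost of large regret. This paper gives a simpler proof of that theorem. Their minimax regret bounds are separate results, which we do not revisit.

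The simplification comes from making the evidence one-sided. In one of our instances, every suboptimal action pays exactly zero. In the other, some of these actions pay the outcome of a coin toss. A single success thus identifies the instance, while a run of failures is possible in both. Each half of the theorem reduces to the probability of such a run.

The paper contributes the following.

- We prove the trade-off from first principles, with explicit constants, for all adaptive and randomized policies and all parameter values for which it can hold.
- We show that the resulting bound is sharp, and that the class can be enlarged to contain every possible parent set.
- We use the same argument to show that, with two or more parents, the trade-off holds over every strictly positive causal model and for every intervention size.

### 1.1 Related Work

**Causal Bandits.** The model is due to [LLR16]. For unknown graphs, [LMT21] and [KEK25] search for the reward's parents before running a bandit algorithm, and [EGK24] shows that learning part of the graph is enough.

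The only proof of the trade-off that we know of is the one in [SEK26]. It uses $\binom nk$ instances with Gaussian rewards, on a complete bipartite graph whose lower layer computes conjunctions. Its identification bound uses Hoeffding's inequality and a union bound. Its regret bound uses the Bretagnolle–Huber inequality, the divergence decomposition lemma and the Gaussian Kullback–Leibler formula. We need none of these. We do keep their guiding idea: the reward depends on a conjunction of the parents, and the best action hides the parents by switching every variable on. Our decision rule is a one-sided version of theirs.

**Identification Versus Regret.** For classical bandits, [BMS11] shows that small cumulative regret limits how fast simple regret can decay, and [ZCT21] quantifies the corresponding trade-off for best-arm identification. We borrow a device from the proof of Theorem 1 in [BMS11], which has roots in [MT04]: compare a Bernoulli arm with an arm that always pays zero, then apply Jensen's inequality. Adding the error probabilities of two instances is Le Cam's classical two-point method. Our contribution is a pair of causal instances on which these elementary steps make up the entire proof. All steps are proved below.

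## 2 PRELIMINARIES AND PROBLEM SETUP

We use the setting of [SEK26]. Variables $X_1,\dots,X_n$ take values in $[\ell]=\{1,\dots,\ell\}$ and follow a causal model on a directed acyclic graph $\mathcal G$, with no hidden variables. The reward $Y$ is an additional childless node with $k$ parents. We identify variables with their indices. A variable is *on* if its value is $1$ and *off* otherwise. To switch it on or off is to set it to $1$ or $2$, respectively.

**Action:** An action sets at most $m$ variables to chosen values. We write $\mathcal A_m$ for the actions that set exactly $m$ variables, and $K=|\mathcal A_m|=\binom nm\ell^m$.

**Reward:** In round $t$ the agent plays $a_t$ and sees a fresh sample $(\mathbf x_t,y_t)$ of all variables and the reward under that intervention. The mean reward of action $a$ is $\mu_a$.

**Environments:** The class $\mathcal E(n,\ell,k)$ contains the instances whose rewards are $1$-sub-Gaussian with means in $[0,1]$. Our rewards take values in $\{0,1\}$. They qualify because the second derivative of their log-moment generating function is a Bernoulli variance, hence at most $1/4$.

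**Regret:** A policy $\pi$ draws each action from a distribution that depends on the past. It may know $T$, $k$, $\mathcal G$ and the class $\mathcal E_0$ of instances under consideration. Its regret on an instance $\mathcal V$ and on the class is
$$
R_T(\pi,\mathcal V)=T\max_a\mu_a-\mathbb E\sum_{t=1}^T\mu_{a_t},
\qquad
R_T(\pi,\mathcal E_0)=\max_{\mathcal V\in\mathcal E_0}R_T(\pi,\mathcal V).
$$

## 3 TWO INSTANCES SUFFICE

This section states the trade-off in explicit form. We first recall how identification is measured.

**Definition 3.1 (Identification Error).** A decision rule $d$ maps the history of $T$ rounds, possibly at random, to a set of variables. Its error $\delta_T(\pi,d,\mathcal E_0)$ under policy $\pi$ is the largest probability, over instances in $\mathcal E_0$, that this set differs from the reward's parent set.

**Uniform Sampling.** The policy $\pi_{\mathrm{Unif}}$ cycles through $\mathcal A_m$ in a fixed order, so it plays each of these actions at least $\lfloor T/K\rfloor$ times.

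**Theorem 3.2 (Identification-Regret Trade-Off).** *Let $1\le k<n$, $\ell\ge2$ and $m=k$. For every $q\in(0,1)$ there is a class $\mathcal E_0\subseteq\mathcal E(n,\ell,k)$ with the following properties for all $T$.*

1. *Some decision rule $d_{\mathrm{Unif}}$ satisfies $\delta_T(\pi_{\mathrm{Unif}},d_{\mathrm{Unif}},\mathcal E_0)\le q^{\lfloor T/K\rfloor}$.*
2. *Every policy $\pi$ and decision rule $d$ satisfy*
$$
R_T(\pi,\mathcal E_0)\ \ge\ \frac{1-q}{\ln(1/q)}\,\ln\frac1{2\,\delta_T(\pi,d,\mathcal E_0)}.
$$

*In particular, for $q=e^{-K}$, uniform sampling has error $\mathcal O(\exp(-T))$, and error $\mathcal O(\exp(-T^\alpha))$ with $\alpha>0$ forces regret $\Omega(T^\alpha)$.*

**Proof Sketch:** The reward is a coin toss when all parents are on, and zero otherwise. The coin fails with probability $q$. The first instance has a unique optimal action, which behaves identically in the second instance. Every other action pays zero in the first instance and costs regret $1-q$. Uniform sampling errs only if $\lfloor T/K\rfloor$ given tosses all fail. Conversely, a history with $N$ suboptimal actions is at least $q^N$ times as likely in the second instance as in the first, so small error requires large $N$. The complete proof is in Appendix A.1.

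The last sentence of the theorem is Theorem 3.2 of [SEK26]. The proof given there reads $\mathcal O(\exp(-T))$ as $C\exp(-cT)$, with $c$ of order $1/K$. Under that reading one can take $q=1/2$, which makes the constant in statement 2 absolute. The choice $q=e^{-K}$ gives $c=1$.

The conditions on $k$ and $\ell$ are implicit in [SEK26], and they are necessary. If $k\in\{0,n\}$, the parents are known in advance, so a standard bandit algorithm has zero error and sublinear regret. If $\ell=1$, every policy has zero regret, so the two statements are incompatible.

Regret minimization alone is trivial on our class, and the lower bound gives the price of identification almost exactly.

**Proposition 3.3 (Sharpness).** *On the class constructed for Theorem 3.2, fix an integer $0\le r\le T$. The best error achievable with regret at most $(1-q)r$ lies between $q^r/2$ and $q^r$. In particular, zero regret is achievable.*

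The class in [SEK26] contains an instance for each possible parent set. The theorem does not require this, but our construction allows it.

**Proposition 3.4 (All Parent Sets).** *The class can be enlarged so that every $k$-subset of $[n]$ is the parent set of one instance. Statement 2 of Theorem 3.2 is unchanged, and statement 1 holds with the bound $(n-k)\,q^{\lfloor T/K\rfloor}$.*

## 4 NON-DEGENERATE MODELS

In Section 3, as in [SEK26], the non-reward variables are deterministic. The discussion there suggests that the trade-off could weaken if all conditional probabilities were bounded away from zero, since optimal actions would then reveal many configurations. For $k\ge2$, our argument shows that the dependence on $T$ survives.

**Theorem 4.1 (Trade-Off Under Positivity).** *Let $2\le k<n$, $\ell\ge2$ and $1\le m\le n$. Fix any causal model on $X_1,\dots,X_n$ whose conditional probabilities are all positive. There are a class $\mathcal E_+\subseteq\mathcal E(n,\ell,k)$ of two instances extending this model and a constant $\rho\in(0,1)$ with the following properties for all $T$.*

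1. *Some decision rule $d$ satisfies $\delta_T(\pi_{\mathrm{Unif}},d,\mathcal E_+)\le\rho^{\lfloor T/K\rfloor}$.*
2. *Every policy $\pi$ and decision rule $d$ satisfy $R_T(\pi,\mathcal E_+)\ge\frac13\log_2\frac1{2\delta_T(\pi,d,\mathcal E_+)}$.*

**Proof Sketch:** Let one parent guarantee reward $1$ whenever it is on. The other parents then matter only in rounds in which it is off, and each such round costs constant regret. We count these rounds in place of suboptimal actions. The complete proof is in Appendix A.3.

## 5 DISCUSSION AND FUTURE WORK

We derived the identification-regret trade-off from the probability of a run of failed coin tosses. The proof shows that the conflict needs no causal relations among the non-reward variables. It already arises when the agent must decide between two parent sets that differ in a single variable.

The authors of [SEK26] ask which pairs of error and regret rates are achievable. Proposition 3.3 answers this for one class. A characterization for arbitrary classes is left for future work.

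# Supplementary Materials

## A OMITTED PROOFS

### A.1 Proof of Theorem 3.2

**The Instances.** Let $\mathcal G$ have no edges. Unless intervened on, $X_1,\dots,X_k$ equal $2$ (off) and the other variables equal $1$ (on). In each round, toss an independent coin $B\in\{0,1\}$ with $\mathbb P(B=0)=q$. For $i\in\{0,1\}$, the instance $\mathcal V_i$ has parent set $p_i$ and reward
$$
Y=B\cdot\mathbf 1\{\text{all variables in }p_i\text{ are on}\},
\qquad p_0=\{1,\dots,k\},\quad p_1=\{2,\dots,k+1\}.
$$
Put $\mathcal E_0=\{\mathcal V_0,\mathcal V_1\}$, and let $b_i\in\mathcal A_k$ be the action that switches on $p_i$.

The action determines $\mathbf x$, in the same way in both instances. Since $m=k$, every action other than $b_0$ leaves some variable in $p_0$ off. The rewards are therefore as follows.

| Action | $Y$ in $\mathcal V_0$ | $Y$ in $\mathcal V_1$ |
|---|---|---|
| $b_0$ | $B$ | $B$ |
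| $b_1$ | $0$ | $B$ |
| any other | $0$ | $0$ or $B$, depending on the action |

**Statement 1.** Output $p_1$ if an action other than $b_0$ ever paid $1$, and output $p_0$ otherwise. In $\mathcal V_0$ this rule never errs. In $\mathcal V_1$ it errs only if $B=0$ at every play of $b_1$. Under uniform sampling, this has probability at most $q^{\lfloor T/K\rfloor}$.

**Statement 2.** Fix $\pi$ and $d$, and write $\delta=\delta_T(\pi,d,\mathcal E_0)$. There are finitely many histories $h=(a_t,\mathbf x_t,y_t)_{t\le T}$. Let $\mathbb P_i(h)$ be the probability of $h$ in $\mathcal V_i$, and let $N(h)$ count its rounds with $a_t\ne b_0$. By the table,
$$
R_T(\pi,\mathcal V_0)=(1-q)\,\mathbb E_0N. \tag{1}
$$

Given the same past, the policy chooses actions with the same probabilities in both instances. Under $b_0$, the observation has the same law in both. Under any other action, $\mathcal V_0$ has only one possible observation, and $\mathcal V_1$ produces it with probability at least $q$. Multiplying over the rounds gives
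$$
\mathbb P_1(h)\ \ge\ q^{N(h)}\,\mathbb P_0(h). \tag{2}
$$

Let $f(h)$ be the probability that $d$ outputs $p_0$ on $h$. Add the error probabilities of the two instances, then use (2), the bound $q^{N}\le1$ and Jensen's inequality:
$$
2\delta\ \ge\ \sum_h\Big[(1-f(h))\,\mathbb P_0(h)+f(h)\,\mathbb P_1(h)\Big]
\ \ge\ \mathbb E_0\big[q^N\big]\ \ge\ q^{\mathbb E_0N}. \tag{3}
$$
Taking logarithms and applying (1) proves statement 2.

**The Rates.** For $q=e^{-K}$, statement 1 bounds the error by $e^Ke^{-T}$. If $\delta\le C\exp(-cT^\alpha)$ with $C,c,\alpha>0$, statement 2 gives regret at least $\frac{1-q}{\ln(1/q)}\big(cT^\alpha-\ln(2C)\big)\in\Omega(T^\alpha)$. ∎

### A.2 Remaining Proofs of Section 3

**Proof of Proposition 3.3.** If the regret is at most $(1-q)r$, then (1) and (3) give $\delta\ge q^r/2$. Conversely, play $b_1$ for $r$ rounds and $b_0$ afterwards, and use the rule from statement 1. The regret is $(1-q)r$ in $\mathcal V_0$ and zero in $\mathcal V_1$. The error is zero in $\mathcal V_0$ and $q^r$ in $\mathcal V_1$. ∎

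**Proof of Proposition 3.4.** For every $k$-set $p$, include the instance of Appendix A.1 with $p$ in place of $p_i$. Enlarging a class cannot decrease its error or its regret, so statement 2 persists.

For statement 1, let $S$ be the set of variables that were on in every round with reward $1$. The true parent set $p$ is always contained in $S$. Output $[k]$ if $[k]\subseteq S$, and output $S$ otherwise. This rule never errs when $p=[k]$.

If $p\neq[k]$, choose $i\in p$ with $i>k$, so that $X_i$ is on by default. For each $j\notin p$, consider the action that switches on $p\setminus\{i\}$ and switches off $j$. It belongs to $\mathcal A_k$ and pays $B$. If each of these $n-k$ actions pays $1$ at least once, then $S=p$ and the rule is correct. The error is therefore at most $(n-k)\,q^{\lfloor T/K\rfloor}$. ∎

### A.3 Proof of Theorem 4.1

**The Instances.** Let $p_0=[k]$ and $p_1=[k+1]\setminus\{2\}$. In instance $i\in\{0,1\}$, the reward has parent set $p_i$ and is Bernoulli with mean
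$$
\begin{cases}
1 & \text{if }X_1\text{ is on},\\
2/3 & \text{if }X_1\text{ is off and all other variables in }p_i\text{ are on},\\
1/3 & \text{otherwise.}
\end{cases}
$$
As before, $\mathbb P_i$ denotes probability in instance $i$.

**Statement 1.** We use the classical Bhattacharyya bound. For an action $a$, put
$$
\rho(a)=\sum_{\mathbf x,y}\sqrt{\mathbb P_0(\mathbf x,y\mid a)\,\mathbb P_1(\mathbf x,y\mid a)}.
$$
The two laws have the same support, so $\rho(a)>0$. Since $\sqrt{uv}\le(u+v)/2$, we have $\rho(a)\le1$, with equality only if the laws coincide.

Let $\mathbf z=(2,2,1,\dots,1)$, and let $b\in\mathcal A_m$ set the first $m$ variables to their values in $\mathbf z$. By positivity, $\mathbf z$ has positive probability under $b$. At $\mathbf z$, the mean reward is $1/3$ in instance $0$ and $2/3$ in instance $1$. Hence $\rho:=\rho(b)<1$.

Output the parent set of an instance in which the observed history is most likely. Uniform sampling fixes its actions in advance, so the error in either instance is at most
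$$
\sum_h\min\{\mathbb P_0(h),\mathbb P_1(h)\}
\ \le\ \sum_h\sqrt{\mathbb P_0(h)\,\mathbb P_1(h)}
\ =\ \prod_{t=1}^T\rho(a_t)\ \le\ \rho^{\lfloor T/K\rfloor}.
$$

**Statement 2.** Fix $\pi$ and $d$, write $\delta=\delta_T(\pi,d,\mathcal E_+)$, and let $N(h)$ now count the rounds in which $X_1$ is off. Switching on $X_1$ earns mean reward $1$, while the conditional mean in a counted round is at most $2/3$. Thus $R_T(\pi,\mathcal E_+)\ge\mathbb E_0N/3$.

Given the action, $\mathbf x$ has the same law in both instances. Given $\mathbf x$, the reward laws agree when $X_1$ is on. When $X_1$ is off, each reward value has probability between $1/3$ and $2/3$ in both instances. So (2) holds with $q=1/2$, and the computation in (3) gives $\mathbb E_0N\ge\log_2\frac1{2\delta}$. ∎
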